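# Fairness in Sequential Decision Making at an Additive Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen, Bastani and Topcu showed how to compute the best policy satisfying $\epsilon$ demographic parity in a known, separable Markov decision process (MDP). For unknown transitions and state-independent individual rewards, they obtained regret of order $N^{2/3}+1/\epsilon^2$ over $N$ episodes, against a benchmark with a stricter tolerance. Later algorithms have leading term $\sqrt N/\epsilon$. We give a polynomial-time algorithm that needs neither known transitions nor separability and is fair in every episode with high probability. Its regret against the best $\epsilon$-fair policy is $\tilde O(\sqrt{|S||A|N}+1/\epsilon^2)$, plus a start-up cost that is independent of $N$ and $\epsilon$ up to logarithms. We prove that both terms are necessary.

## 1 Introduction

A lender that learns from its own decisions has to treat applicants fairly before it understands the effects of those decisions. Wen et al. (2021) model these effects by an MDP and require the expected outcomes of two groups to differ by at most $\epsilon$. Their Theorem 3.1 finds the optimal fair policy when the MDP is known and separable, so that the state always reveals the individual's group. Their Theorem 5.1 treats unknown transitions by explore-then-commit. It competes only with $\epsilon/4$-fair policies, and its constants grow with $1/\lambda_0$, where $\lambda_0$ is the smallest state-action frequency under random play. This frequency can be exponentially small. They leave better regret guarantees as an open direction.

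This paper determines the cost of learning the optimal fair policy. For two groups the bounds compare as follows, with logarithms omitted.

| | Regret | Benchmark tolerance |
|---|---|---|
| Wen et al. (2021) | $N^{2/3}+1/\epsilon^2$, times a polynomial in the MDP size and $1/\lambda_0$ | $\epsilon/4$ |
| Satija et al. (2023) | $\sqrt N/\epsilon+1/\epsilon^2$, times a polynomial in the MDP size | $\epsilon$ |
| Theorem 4.1 | $\sqrt{\lvert S\rvert\lvert A\rvert N}+1/\epsilon^2$, plus a start-up cost | $\epsilon$ |
| Theorem 5.1 (lower bound) | $\sqrt{\lvert S\rvert\lvert A\rvert N}+\min\{N,1/\epsilon^2\}$ | $\epsilon$ |

The first term in our bound is the cost of learning with no constraint. The second is the cost of estimating the bias of one coin, and it carries no polynomial factor in the number of states, the number of actions or the horizon. At $\epsilon=N^{-1/4}$, the three upper bounds are $N^{2/3}$, $N^{3/4}$ and $N^{1/2}$.

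Like the learning theorem of Wen et al., ours assumes that the individual reward depends only on the action. Their policies are memoryless, whereas ours remember the group, the time and a few random choices. We compete with all history-dependent policies. We also show that without memory, even planning is NP-hard once separability fails.

The proof has three ideas.

1. For policies that may stop early, parity becomes a packing constraint whose slack is at least one, however small $\epsilon$ is.
2. We certify the fairness of a few policies directly from their own trajectories, so we never need an $\epsilon$-accurate model.
3. A policy fitted to data may overfit its estimated fairness. We show that it can always be balanced by a mixture of polynomially many Lagrangian policies, which held-out data can identify.

**Related work.** The closest result is that of Satija et al. (2023), who maintain group fairness throughout learning, starting from a strictly fair policy. They allow unknown, state-dependent rewards, so we improve their bound in the setting of Wen et al. and not in their full generality. Algorithms for constrained MDPs that are safe in every episode likewise divide $\sqrt N$ by a feasibility margin (Liu et al., 2021; Bura et al., 2022; Zuo and Stradi, 2026). For a two-sided parity constraint, that margin is at most $\epsilon$. Chi et al. (2022), Deng et al. (2023) and Yin et al. (2023) study related notions of fairness without requiring zero violation during learning.

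Several of our tools come from earlier work:

- Occupancy linear programs are classical (Altman, 1999).
- Scaling toward a null action is standard in bandits with knapsacks (Badanidiyuru et al., 2018), and mixing with a safe baseline appears in Liu et al. (2021).
- Removing rare transitions to get a multiplicatively accurate model follows Qiao et al. (2022) and Zhang et al. (2022).
- Our exploration design is of the type introduced by Kiefer and Wolfowitz (1960) and used for MDPs by Zhang et al. (2022) and Li et al. (2024).
- We use total-variance arguments (Azar et al., 2017) and pessimistic penalties (Jin et al., 2021).

## 2 Fairness Constraints for Episodic MDPs

**Preliminaries.** An MDP has finite sets of states $S$ and actions $A$, an initial distribution $D$, transitions $P$, rewards $R_{s,a}\in[0,1]$ and a horizon $T$. One episode follows one individual and reveals $s_0,a_0,\dots,a_{T-1},s_T$. Policies may be randomized and history-dependent. A Markov policy uses only the current state and time.

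The initial state determines the individual's group $z\in Z$, where $|Z|=k\ge2$. Group $z$ has probability $p_z$, and $p=\min_zp_z>0$.

**Fairness.** Action $a$ gives the individual a reward $\rho_a$. The constraint is vacuous if $\rho$ is constant, so we normalize it to have $\min_a\rho_a=0$ and $\max_a\rho_a=1$. Let $a^0$ and $a^1$ attain these values. In lending, they are denying and offering a loan. Put

$$R_z^\pi=\mathbb E\Big[\frac1T\sum_{t<T}R_{s_t,a_t}\Bigm| z\Big],\qquad \rho_z^\pi=\mathbb E\Big[\frac1T\sum_{t<T}\rho_{a_t}\Bigm| z\Big],\qquad R^\pi=\sum_zp_zR_z^\pi .$$

**Definition 2.1.** A policy $\pi$ is *$\epsilon$-fair* if $\max_z\rho_z^\pi-\min_z\rho_z^\pi\le\epsilon$.

Fix $\epsilon\in(0,1]$, and let $R^*$ be the largest reward of an $\epsilon$-fair policy. The learner knows everything except $P$. Before episode $n$ it chooses a policy $\pi_n$, and its regret is

$$\mathcal R(N)=\sum_{n=1}^N(R^*-R^{\pi_n}).$$

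**Separability.** Let $S_z$ be a known set that contains the initial states of group $z$ and is closed under transitions. We can always take $S_z=S$. In a separable MDP, these sets can be taken disjoint. Define

$$d=\sum_z|S_z||A|.$$

Thus $d\le|S||A|$ for separable MDPs, and $d\le2|S||A|$ for every MDP with two groups. Since our policies remember $z$, we give each group its own copy of $S_z$. From now on, except in Theorem 3.4, a state means a state of one of these copies.

## 3 Algorithm for Known MDPs

We first put the planning problem in a form that is stable under estimation error.

**Definition 3.1.** A *partial policy* $\sigma$ may stop at any time. If it takes $\tau\le T$ actions, let $R_z^\sigma$, $X_z^\sigma$ and $Y_z^\sigma$ be the expectations, given $z$, of

$$\frac1T\sum_{t<\tau}R_{s_t,a_t},\qquad \frac1T\sum_{t<\tau}\rho_{a_t},\qquad \frac1T\sum_{t<\tau}(1-\rho_{a_t}).$$

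Its *load* is $G^\sigma=\max_zX_z^\sigma+\max_zY_z^\sigma$. It is *feasible* if $G^\sigma\le1+\epsilon$.

A policy that never stops is feasible exactly when it is $\epsilon$-fair. A *mixture* draws one of several policies at the start of the episode, with weights that may depend on the group. To *scale* $\sigma$ by $w_z\in[0,1]$ is to follow it with probability $w_z$ in group $z$ and otherwise stop at once. To *complete* $\sigma$ is to prescribe actions after it stops, which cannot reduce its reward.

**Lemma 3.2.** *Let $\epsilon'\ge0$. Suppose we know numbers $X_z^+\in[X_z^\sigma,X_z^\sigma+\epsilon']$ and $Y_z^+\in[Y_z^\sigma,Y_z^\sigma+\epsilon']$ with $\max_zX_z^++\max_zY_z^+\le1+\epsilon'$. From these numbers we can compute an $\epsilon'$-fair completion of $\sigma$.*

*Proof.* After stopping in group $z$, play $a^1$ with probability $b_z$ and $a^0$ otherwise. The individual reward is then $(1-b_z)X_z^\sigma+b_z(1-Y_z^\sigma)$. It lies in $[\ell_z(b_z),\ell_z(b_z)+\epsilon']$, where

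$$\ell_z(b)=(1-b)(X_z^+-\epsilon')+b(1-Y_z^+).$$

The number $c=\max_zX_z^+-\epsilon'$ satisfies $\ell_z(0)\le c\le\ell_z(1)$ for every $z$. Choose $b_z$ with $\ell_z(b_z)=c$. ∎

**Theorem 3.3.** *We have $R^*=\max\{R^\sigma:\sigma\text{ feasible}\}$. If $P$ is known, an optimal $\epsilon$-fair policy can be computed in polynomial time. Moreover, every partial policy satisfies*

$$R^\sigma\le R^*+(G^\sigma-1-\epsilon)_+ .\tag{1}$$

*Proof.* The first claim follows from Lemma 3.2 with exact values. Treat stopping as an action $\bot$ whose rewards and transition row are zero. The occupancies of partial policies are the nonnegative solutions of

$$\sum_a\lambda_{0,s,a}=D_s,\qquad \sum_a\lambda_{t+1,s',a}=\sum_{s,a}\lambda_{t,s,a}P_{s,a,s'}.\tag{2}$$

Each solution is realized by the Markov policy that chooses actions in proportion to $\lambda_{t,s,a}$. The reward and the constraints $X_z+Y_{z'}\le1+\epsilon$, for $z,z'\in Z$, are linear in $\lambda$. We solve this linear program and complete the resulting policy. For (1), scale an infeasible $\sigma$ by $(1+\epsilon)/G^\sigma$. ∎

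By (1), an excess load of $\alpha$ costs at most $\alpha$ to remove. Mixing with an exactly fair policy could instead cost about $\alpha/\epsilon$.

Remembering the group is a simple way to remove separability. The next result, proved in Appendix A, shows that some such change of policy class is necessary unless P = NP.

**Theorem 3.4.** *For non-separable MDPs with two groups, it is NP-hard to decide whether some $\epsilon$-fair policy that depends only on the original state and the time has reward one. This holds for $T=3$, and also for the discounted problem of Wen et al. with discount factor $1/2$.*

## 4 Algorithm for Unknown MDPs

Let $\iota=C\log(N/\delta)$ for a large absolute constant $C$. The notation $\tilde O$ hides absolute constants and powers of $\iota$. We write $\mathrm{poly}$ for a fixed polynomial in $d$, $T$, $1/p$ and $\iota$.

**Theorem 4.1.** *There is an absolute constant $c$ such that the following holds for every MDP, every $\epsilon\in(0,1]$ and every $\delta\in(0,1/2]$. Algorithm 1 runs in time polynomial in $N$ and the input size. With probability at least $1-\delta$, all of $\pi_1,\dots,\pi_N$ are $\epsilon$-fair and*

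$$\mathcal R(N)=\tilde O\Big(\sqrt{dN}+\frac{k}{\epsilon^2}+\Big(\frac{dT}{p}\Big)^{c}\Big).$$

We may assume $N\ge\max\{1/\epsilon^2,dT/p\}$, since otherwise always playing $a^0$ meets the bound. The algorithm uses three polynomial-time procedures. Their guarantees, stated next, hold together with probability at least $1-\delta$.

**Deploying a policy.** The first procedure runs a fixed partial policy fairly, increasing its weight as evidence accumulates.

**Lemma 4.2.** *Let $\sigma$ be feasible and $m\ge1/p$. The procedure* Deploy$(\sigma,m)$ *plays only $\epsilon$-fair policies. Within $\tilde O(m+\sqrt{m/p}/\epsilon)$ episodes, it collects $2\lceil p_zm\rceil$ independent trajectories of $\sigma$ from each group $z$. Its regret over its first $n\le N$ episodes is at most*

$$n(R^*-R^\sigma)+\tilde O\Big(\sqrt{kN}+\frac k{\epsilon^2}+\frac k{p\epsilon}\Big).\tag{3}$$

*If $m\ge32\iota/(p\epsilon^2)$, it also returns an $\epsilon/2$-fair policy with reward at least $R^\sigma-2\epsilon$.*

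**Building a coarse model.** Given a set $\mathcal K$ of triples $(s,a,s')$, a *cut* policy is a partial policy that stops immediately after any transition outside $\mathcal K$. Its values are given by (2) with the kernel $P^\circ$ that equals $P$ on $\mathcal K$ and zero elsewhere. Let $R^\circ$ be the best reward of a feasible cut policy, attained by a Markov policy $\sigma^\circ$. Set $\eta=1/(100dT^2)$.

**Lemma 4.3.** *There is an integer $H=\mathrm{poly}$, with $H\ge1/p$, such that the following holds. Let $\pi_0$ be $\epsilon/2$-fair with $R^*-R^{\pi_0}\le\zeta$. The procedure* Explore$(K,\pi_0)$ *plays only $\epsilon$-fair policies and has regret at most $H\sqrt K(1+\zeta/\epsilon)$. When it finishes, it returns:*

1. *a feasible partial policy with reward at least $R^*-H/\sqrt K$;*
2. *a set $\mathcal K$ and a kernel $\bar P$ such that $|\bar P-P^\circ|\le\eta P^\circ$ entrywise and $R^\circ\ge R^*-H/K$.*

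**Improving a policy.** Write $\lambda^\sigma_{s,a}=\sum_t\lambda^\sigma_{t,s,a}$. A cut policy $\mu$ is *covering* if

$$\sum_{s,\ a\ne\bot}\lambda^{\sigma^\circ}_{s,a}\big/\lambda^\mu_{s,a}\le64d,$$

with the convention $0/0=0$. Let $m_1=\lceil C_0d^3\iota/(p\eta)^2\rceil$ for a large absolute constant $C_0$.

**Lemma 4.4.** *A feasible covering policy can be computed from $\mathcal K$ and $\bar P$. Furthermore, suppose $m_1\le m\le N$ and we are given $2\lceil p_zm\rceil$ fresh trajectories of a covering policy from each group $z$. Then the procedure* Improve *computes a feasible covering policy with reward at least $R^\circ-O(\sqrt{d\iota/m})$.*

Appendices B, C and D define the procedures and prove the three lemmas.

> **Algorithm 1.** Halt as soon as $N$ episodes have been played.
>
> 1. Run Explore$(H^6,\text{always }a^0)$, and keep its partial policy $\sigma_0$.
> 2. Run Deploy$(\sigma_0,32\iota/(p\epsilon^2))$, and keep its $\epsilon/2$-fair policy $\pi_0$.
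> 3. Run Explore$(\lceil H\sqrt N\rceil,\pi_0)$, and keep $\mathcal K$ and $\bar P$. Compute a feasible covering policy $\mu_1$.
> 4. For $j=1,2,\dots$, run Deploy$(\mu_j,m_j)$ with $m_j=2^{j-1}m_1$. Apply Improve to these trajectories to obtain $\mu_{j+1}$.

*Proof of Theorem 4.1.* Fairness follows from Lemmas 4.2 and 4.3. Iteration $j\ge2$ of line 4 starts only if $m_{j-1}\le N$, so Deploy is called $O(\log N)$ times. The overheads in (3) therefore total $\tilde O(\sqrt{kN}+k/\epsilon^2)+\mathrm{poly}/\epsilon$. The remaining regret is as follows.

Line 1 costs $\mathrm{poly}/\epsilon$ and gives $R^*-R^{\sigma_0}\le H^{-2}\le p$. Line 2 lasts $\tilde O(1/(p\epsilon^2))$ episodes, so it costs $\tilde O(1/\epsilon^2)$.

In line 3 we can take $\zeta=H^{-2}+2\epsilon$. Its cost is

$$O\big(H^{3/2}N^{1/4}+N^{1/4}/\epsilon\big)=O\big(H^3+\sqrt N+1/\epsilon^2\big),$$

and it ensures $R^*-R^\circ\le N^{-1/2}$. This gap costs at most $\sqrt N$ over all later episodes.

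The first iteration of line 4 lasts $\mathrm{poly}/\epsilon$ episodes. Relative to $R^\circ$, iteration $j\ge2$ costs

$$O\big(\sqrt{d\iota/m_{j-1}}\big)\cdot\tilde O\big(m_j+\sqrt{m_j/p}/\epsilon\big)=\tilde O(\sqrt{dN})+\mathrm{poly}/\epsilon .$$

Adding these bounds, and using $k\le d$ and $\mathrm{poly}/\epsilon\le\mathrm{poly}^2+1/\epsilon^2$, proves the theorem. ∎

## 5 Lower Bound

**Theorem 5.1.** *Let $k,T,|A|\ge2$, $\epsilon\le1/32$ and $\delta\le1/4$. Consider the MDPs with $k$ equally likely groups, each with its own set of $n_S\ge3$ states, so that $d=kn_S|A|$. Let $N\ge d$. Suppose that on every such MDP, an algorithm is $\epsilon$-fair in all episodes with probability at least $1-\delta$. Then on one of these MDPs,*

$$\mathbb E\,\mathcal R(N)=\Omega\big(\sqrt{dN}+\min\{N,k/\epsilon^2\}\big).$$

The proof is in Appendix E. Regret never exceeds $N$, and Theorem 4.1 with failure probability $\min\{\delta,1/N\}$ bounds its expectation. Hence, once $N$ exceeds a fixed polynomial in $d$ and $T$, the minimax regret on this class is

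$$\tilde\Theta\big(\sqrt{dN}+\min\{N,k/\epsilon^2\}\big)\qquad\text{for all }\epsilon\in(0,1/32].$$

## 6 Conclusion

When individual rewards depend only on the action, maintaining demographic parity while learning adds about $1/\epsilon^2$ per group to the unconstrained regret, and this cost is unavoidable. Our start-up term is a polynomial of large degree, so the optimal regret for small $N$ remains open. It is also open whether the same rate can be reached in separable MDPs by playing only Markov policies, without mixtures.

## Appendix A. Proof of Theorem 3.4

We reduce from maximum cut in a graph with edge set $E$. There are three actions $a^0,a',a^1$, with individual rewards $0,0,1$. An individual in group $z$ starts at $(z,e,0)$ for a uniformly random edge $e$.

- At $(z,e,0)$, every action leads to $(z,e,1)$. The prescribed action is $a^1$ for the majority and $a^0$ for the minority.
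- At $(z,e,1)$, the prescribed actions $a^0$ and $a'$ lead to the two endpoints of $e$. The remaining action leads to a sink.
- The vertex states are shared by the groups. There, every action is prescribed and leads to the sink.
- The sink is absorbing, and its prescribed action is $a^0$.

Prescribed actions have reward one, and all others have reward zero. A policy of reward one therefore takes only prescribed actions. Let $x_v$ be its probability of playing $a^1$ at vertex $v$. For fixed $x$, the smallest disparity over the choices of endpoints is

$$\frac13\Big(1-\frac1{|E|}\sum_{\{u,v\}\in E}|x_u-x_v|\Big).$$

The sum is convex in $x$, so its maximum is attained at a Boolean vector and equals the size of a maximum cut. Choosing $\epsilon=\frac13(1-j/|E|)$ thus tests for a cut of size at least $j$. With discount factor $\gamma$, use the threshold $(1-\gamma)(1-\gamma^2j/|E|)$ instead. ∎

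## Appendix B. Proof of Lemma 4.2

Here and in Appendices C and D, we use three standard bounds. Each fails with probability $e^{-\Omega(\iota)}$.

- **(P1)** The mean of $n$ i.i.d. variables in $[0,1]$ with variance $v$ is within $\sqrt{v\iota/n}+\iota/n$ of its expectation (Bernstein's inequality).
- **(P2)** For adapted variables in $[0,T]$, their sum and the sum of their conditional means are each at most twice the other plus $T\iota$ (the multiplicative martingale Chernoff bound).
- **(P3)** If each trial succeeds with conditional probability at least $q$, the first success takes at most $\iota/q$ trials.

Within each procedure, we regard the successive transitions from each pair $(s,a)$, or the successive trajectories of a fixed policy in each group, as drawn in advance. We apply the bounds at every sample size. There are $N^{O(1)}$ applications in total, so all of them hold with probability at least $1-\delta$. We work on this event.

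We now define Deploy, bound its loss in one episode, and sum the losses.

**Step 1: the procedure.** Suppose $i_z$ trajectories of $\sigma$ have been seen in group $z$. Put $e_z=\min\{1,\iota/i_z\}$, with $e_z=1$ if $i_z=0$. Let $X_z^+$ be the largest $x\in[0,1]$ within $\sqrt{xe_z}+e_z$ of the empirical estimate of $X_z^\sigma$, taking that estimate to be zero if $i_z=0$. By (P1),

$$0\le X_z^+-X_z^\sigma\le2\sqrt{X_z^+e_z}+2e_z\le4\sqrt{e_z}.\tag{4}$$

Define $Y_z^+$ in the same way. With $\omega=\sqrt{k/N}$, set

$$c_z=\min\Big\{1,\frac{\epsilon}{4\sqrt{e_z}}\Big\},\qquad \xi_z=\min\Big\{\frac12,\frac{e_z}\omega\Big\},\qquad v_z=c_z(1-\xi_z),$$

$$q=\min\Big\{1,\frac{1+\epsilon}{\max_zv_zX_z^++\max_zv_zY_z^+}\Big\},\qquad w_z=qv_z .$$

Scale $\sigma$ by $w_z$. By (4), the numbers $w_zX_z^+$ and $w_zY_z^+$ satisfy Lemma 3.2 for the scaled policy with $\epsilon'=\epsilon$. Play the resulting $\epsilon$-fair completion. Record a trajectory whenever the scaling coin selects $\sigma$, and finish when every group has enough trajectories. Given the group and the past, the coin is independent of the trajectory, so the recorded trajectories have the required law.

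**Step 2: one episode.** Using $2\sqrt{X_z^+e_z}\le\xi_zX_z^++e_z/\xi_z$ in (4) gives

$$(1-\xi_z)X_z^+\le X_z^\sigma+\omega+4e_z,$$

and likewise for $Y$. Since $\sigma$ is feasible, $1-q\le2\omega+8\max_ze_z$. The reward lost relative to $\sigma$ is therefore at most

$$\sum_zp_z(1-w_z)\le2\omega+8\sum_ze_z+\sum_zp_z(1-v_z).\tag{5}$$

**Step 3: summation.** We have $q\ge1/2$, so $w_z\ge c_z/4$. By (P3), the counter $i_z$ keeps any one value for at most

$$\frac{4\iota}{p_zc_z}\le\frac{4\iota}{p_z}\Big(1+\frac{4\sqrt{e_z}}\epsilon\Big)\tag{6}$$

episodes. Summing over values of the counter,

$$\sum_{i_z<n}\sqrt{e_z}=\tilde O(\sqrt n),\qquad \sum_{i_z\le N}e_z=\tilde O(1).$$

The first estimate, with $n=2\lceil p_zm\rceil\le4p_zm$, gives the claimed duration.

The first term of (5) totals at most $2\sqrt{kN}$. By (6), the second totals $\tilde O(k/(p\epsilon))$. For the third, note that $c_z<1$ only while $i_z<16\iota/\epsilon^2$. By (6), those episodes contribute $\tilde O(1/\epsilon^2)$ per group. Afterward $1-v_z\le e_z/\omega$, which contributes $\tilde O(1/\omega)$ per group. This proves (3).

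Finally, if $m\ge32\iota/(p\epsilon^2)$, the final errors in (4) are at most $\epsilon/2$. Scale $\sigma$ by $(1+\epsilon/2)/(1+2\epsilon)\ge1-2\epsilon$ and apply Lemma 3.2 with $\epsilon'=\epsilon/2$. ∎

## Appendix C. Proof of Lemma 4.3

Explore has $K$ rounds, each of which collects one trajectory. We describe its model, then its choice of policy, and then its total cost.

**Step 1: the model.** Let $n_{s,a}$ and $n_{s,a,s'}$ be the counts from earlier rounds, and put $h_{s,a}=1/\max\{1,n_{s,a}\}$. Let $\mathcal K$ consist of the triples with $n_{s,a,s'}\ge L:=16\iota/\eta^2$. Set $\bar P_{s,a,s'}=n_{s,a,s'}/n_{s,a}$ on $\mathcal K$ and zero elsewhere.

Write $x=n_{s,a}P_{s,a,s'}$. By (P1), $|n_{s,a,s'}-x|\le\sqrt{\iota x}+\iota$. Hence $x\ge L/2$ on $\mathcal K$ and $x\le3L$ off $\mathcal K$. It follows that

$$|\bar P-P^\circ|\le\eta P^\circ,\qquad \|\bar P_{s,a}-P^\circ_{s,a}\|_1\le2d\iota\sqrt{h_{s,a}},\qquad \|P_{s,a}-P^\circ_{s,a}\|_1\le3dLh_{s,a}.$$

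Bars will denote quantities computed under $\bar P$. By the first inequality, occupancies under $\bar P$ and $P^\circ$ agree within a factor of two. Put

$$\bar U^\sigma=\sum_{s,\,a\ne\bot}\bar\lambda^\sigma_{s,a}h_{s,a},\qquad B=\max\{6dL,\ 2d\iota\sqrt{T/p}\}.$$

Every Markov partial policy $\sigma$ has the following two properties.

- **(a)** Each of $R_z^\sigma,X_z^\sigma,Y_z^\sigma$ differs by at most $B\sqrt{\bar U^\sigma}$ between $\bar P$ and $P^\circ$. Indeed, telescoping the Bellman equations bounds the difference by the group's occupancy-weighted sum of $\|\bar P_{s,a}-P^\circ_{s,a}\|_1$. Now apply Cauchy–Schwarz.
- **(b)** Cutting $\sigma$ does not increase its load, and it loses reward at most $\min\{1,B\bar U^\sigma\}\le B\sqrt{\bar U^\sigma}$. Indeed, the loss is at most the probability of a transition outside $\mathcal K$.

**Step 2: one round.** Let $\beta=\sqrt K$. In round $i$, solve the linear program

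$$\max_\sigma\ \bar R^\sigma+\beta\bar U^\sigma\quad\text{subject to}\quad\bar G^\sigma\le1+\epsilon .$$

Let $\sigma_i$ be the cut version of a Markov solution. Write $\bar R_i$ and $\bar U_i$ for its model values, and set $W_i=B\sqrt{\bar U_i}$.

By (a) and Lemma 3.2, we can compute an $(\epsilon+2W_i)$-fair completion of $\sigma_i$. Play the mixture that gives this completion weight $\alpha_i=\epsilon/(\epsilon+4W_i)$ and gives $\pi_0$ the rest. Its disparity is at most $\epsilon/2+\alpha_i(\epsilon/2+2W_i)=\epsilon$. The round ends when $\sigma_i$ is drawn. Its trajectory, up to the time it stops, is added to the counts.

Let $\sigma^*$ be an optimal feasible Markov partial policy, and let $U_i^*=\bar U^{\sigma^*}$ in the current model. By (a) and (b),

$$\bar R^{\sigma^*}\ge R^*-2B\sqrt{U_i^*},\qquad \bar G^{\sigma^*}\le\min\{2,\ 1+\epsilon+2B\sqrt{U_i^*}\}.$$

Scaling $\sigma^*$ by a factor of at least $\max\{1/2,\,1-2B\sqrt{U_i^*}\}$ makes it feasible for the program. Therefore

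$$\bar R_i+\beta\bar U_i\ge R^*-4B\sqrt{U_i^*}+\frac\beta2U_i^*\ge R^*+\frac\beta4U_i^*-\frac{16B^2}\beta .$$

Also, (a) and (1) give $\bar R_i\le R^{\sigma_i}+W_i\le R^*+3W_i$. Combining these inequalities,

$$R^*-R^{\sigma_i}\le\beta\bar U_i+W_i+\frac{16B^2}\beta,\qquad U_i^*\le4\bar U_i+\frac{12W_i}\beta+\frac{64B^2}{\beta^2}.\tag{7}$$

**Step 3: summation.** Fix $(s,a)$ and sum the current value of $h_{s,a}$ over all recorded visits. Rounds that begin with $n_{s,a}<T$ contribute at most $2T$. Each later round at most doubles the count, so those rounds contribute at most $2\log(NT)$. By (P2), $\sum_i\bar U_i=O(dT\iota)$, and hence $\sum_iW_i\le\mathrm{poly}\cdot\sqrt K$.

By (P3), round $i$ lasts at most $\iota/\alpha_i$ episodes. Its regret is thus at most

$$\iota\big(\beta\bar U_i+W_i+16B^2/\beta+4W_i\zeta/\epsilon\big).$$

These terms sum to at most $\mathrm{poly}\cdot\sqrt K(1+\zeta/\epsilon)$.

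At the end, select the round $i$ with the smallest $\bar U_i$, so that $\bar U_i\le\mathrm{poly}/K$. Return its $\mathcal K$ and $\bar P$, together with $\sigma_i$ scaled by $1/(1+2W_i)$. This policy is feasible by (a), and it is $\mathrm{poly}/\sqrt K$-optimal by (7). Applying (b) to $\sigma^*$ and using (7) again gives $R^*-R^\circ\le BU_i^*\le\mathrm{poly}/K$. Take $H$ to dominate these polynomials. ∎

## Appendix D. Proof of Lemma 4.4

All policies in this appendix are cut, and unmarked quantities refer to $P^\circ$. Inequality (1) holds for cut policies with $R^\circ$ in place of $R^*$, by the same scaling argument. For any nonnegative kernel, we define occupancies by (2) and values as the corresponding linear functions. The rows need not sum to one.

Let $\mu$ be the covering policy that produced the data, and put

$$\theta=\sqrt{d\iota/m}\le p\eta/(\sqrt{C_0}\,d).$$

All other constants below are absolute and do not depend on $C_0$, which is chosen last. Define

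$$u_{s,a}=\min\Big\{1,\frac{\iota}{m\bar\lambda^\mu_{s,a}}\Big\},\qquad u_{s,\bot}=0,\qquad U^\sigma=\sum_{s,a}\lambda^\sigma_{s,a}u_{s,a}=\sum_zp_zU_z^\sigma,$$

where $U_z^\sigma$ is conditional on the group and $u_{s,a}=1$ if $\bar\lambda^\mu_{s,a}=0$.

Steps 1 and 2 control policies chosen independently of the data. Step 3 handles policies fitted to the data. Steps 4 and 5 construct the output.

**Step 1: two estimates.** Split each group's trajectories into equal halves. From each half, form the empirical transition frequencies, using zero for unvisited pairs. Clip each entry to $[(1-3\eta)\bar P,(1+3\eta)\bar P]$. This gives independent kernels $\hat P$ and $\tilde P$, whose values we mark with hats and tildes.

The clipping interval contains $[(1-\eta)P^\circ,(1+\eta)P^\circ]$ and lies within $[(1-5\eta)P^\circ,(1+5\eta)P^\circ]$. So for every policy, occupancies under $\bar P$, $\hat P$ and $\tilde P$ are between $0.9$ and $1.1$ times those under $P^\circ$. Since $\mu$ is covering, it follows that $U^{\sigma^\circ}\le72\theta^2$.

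Write $\operatorname{Var}_{s,a}V=P^\circ_{s,a}V^2-(P^\circ_{s,a}V)^2$. For a function $V$ with values in $[0,1]$, fixed independently of the data, we claim that

$$|(\hat P-P^\circ)_{s,a}V|=O\Big(\sqrt{u_{s,a}\operatorname{Var}_{s,a}V}+\frac{du_{s,a}}\eta\Big),\qquad \|(\hat P-P^\circ)_{s,a}\|_1=O\Big(\sqrt{du_{s,a}}+\frac{du_{s,a}}\eta\Big).\tag{8}$$

The same argument will apply to $\tilde P$.

If $u_{s,a}\le1/(4T)$, then (P2) gives at least $\iota/(4u_{s,a})$ visits to $(s,a)$. Assign value zero to transitions outside $\mathcal K$. By (P1), the error before clipping is $O(\sqrt{u_{s,a}\operatorname{Var}_{s,a}V}+Tu_{s,a})$. If $u_{s,a}>1/(4T)$, this bound is trivial. For indicator functions it gives an entrywise error of

$$O\big(\sqrt{u_{s,a}P^\circ_{s,a,s'}}+Tu_{s,a}\big)\le\eta P^\circ_{s,a,s'}+O(u_{s,a}/\eta).$$

Clipping therefore moves each entry in $\mathcal K$ by $O(u_{s,a}/\eta)$. Summing over $s'$ proves (8).

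**Step 2: transfer between kernels.** Let $\sigma$ be a Markov policy independent of $\hat P$, and let $V_t$ be its true value function for $X$. Telescoping gives

$$\hat X_z^\sigma-X_z^\sigma=\frac1{p_z}\sum_{t,\,s\in S_z,\,a}\hat\lambda^\sigma_{t,s,a}(\hat P-P^\circ)_{s,a}V_{t+1}.$$

The return lies in $[0,1]$. By the law of total variance, the expected sum of $\operatorname{Var}_{s_t,a_t}V_{t+1}$ in group $z$ is at most $X_z^\sigma$. Thus (8) and Cauchy–Schwarz yield

$$|\hat X_z^\sigma-X_z^\sigma|=O\big(\sqrt{X_z^\sigma U_z^\sigma}+dU_z^\sigma/\eta\big).\tag{9}$$

The same holds for $Y$ and $R$. The right side is concave in $(X_z^\sigma,U_z^\sigma)$. So if (9) holds for a list of policies, it holds for all their mixtures, even with weights that depend on the data.

Suppose such a mixture has $U^\sigma=O(\theta^2)$. Then $dU_z^\sigma/\eta=O(\theta)$. Put $\xi_z=\hat U_z^\sigma/\theta$, so that $\sum_zp_z\xi_z=O(\theta)$ and $\xi_z=O(\theta/p)$. By (9) and the AM–GM inequality,

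$$|\hat X_z^\sigma-X_z^\sigma|\le\xi_zX_z^\sigma+O(\theta).$$

Consequently $(1-\xi_z)\hat X_z^\sigma\le X_z^\sigma+O(\theta)$ and $(1-\xi_z)X_z^\sigma\le\hat X_z^\sigma+O(\theta)$. The same holds for $Y$, and $|\hat R^\sigma-R^\sigma|=O(\theta)$. Scaling group $z$ by $(1-\xi_z)(1-C'\theta)$, for a large enough constant $C'$, proves the following rule. It applies equally to $\tilde P$.

> **Transfer rule.** Suppose that $\sigma$ satisfies (9), that $U^\sigma=O(\theta^2)$, and that its load is at most $1+\epsilon+O(\theta)$ under one of $P^\circ$ and $\hat P$. Then a computable scaling, with all weights at least $1/2$, is feasible under the other kernel. Its reward there is at least the original reward minus $O(\theta)$.

**Step 3: balancing a fitted policy.** Let $\kappa=4C_1/\theta$, where the constant $C_1$ is fixed in (10) below. For $y=(y_1,y_2)$ on a grid of spacing $\theta$ in $[0,1/\theta]^2$, define the reward

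$$r^y_{s,a}=\frac{R_{s,a}-y_1\rho_a-y_2(1-\rho_a)}T-\kappa u_{s,a},\qquad r^y_{s,\bot}=0 .$$

Let $V_t$ and $\hat V_t$ be its optimal value functions under $P^\circ$ and $\hat P$. Let $\pi^y$ be a greedy policy for $\hat V$ under $\hat P$.

Stopping is free and $r^y\le1/T$, so $V_t\in[0,1]$ however large $y$ is. Backward induction gives

$$\|\hat V_t-V_t\|_\infty\le(1+5\eta)^T-1\le1/(dT).$$

In particular, $0\le\hat V_t\le2$. Put $b_{t,s,a}=(\hat P-P^\circ)_{s,a}\hat V_{t+1}$. Apply the first bound in (8) to $V_{t+1}$, which is independent of the data, and the second to $\hat V_{t+1}-V_{t+1}$. Since $d/\eta\le1/\theta$, the AM–GM inequality gives

$$|b_{t,s,a}|\le\theta\big(\operatorname{Var}_{s,a}\hat V_{t+1}+1/T\big)+C_1u_{s,a}/\theta.\tag{10}$$

The constant $C_1$ depends only on the constants in (8), and not on $\kappa$.

Fix a group $z$ and any policy $\sigma$, which may depend on the data. Define the gaps

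$$\Delta_{t,s,a}=\hat V_t(s)-r^y_{s,a}-\hat P_{s,a}\hat V_{t+1}\ge0,$$

including for $a=\bot$. Let $v^\sigma$ and $g$ be the expected sums of $r^y$ and $\Delta$ in group $z$ under $P^\circ$. Let $\hat v^\sigma$ and $\hat g$ be these sums under $\hat P$, and let $\hat v^*=\mathbb E[\hat V_0(s_0)\mid z]$. Since $\hat V_t-P^\circ\hat V_{t+1}=r^y+\Delta+b$, telescoping under each kernel gives

$$\hat v^*=\hat v^\sigma+\hat g=v^\sigma+g+\mathbb E\sum_tb_t.\tag{11}$$

Here and below, $\mathbb E$ is over a trajectory of $\sigma$ in group $z$ under $P^\circ$, with the data held fixed. Let $\mathcal B=\mathbb E\sum_t|b_t|$. Shifting the time index,

$$\mathbb E\sum_t\operatorname{Var}_{s_t,a_t}\hat V_{t+1}\le\mathbb E\sum_t\big[\hat V_t(s_t)^2-(P^\circ_{s_t,a_t}\hat V_{t+1})^2\big]\le4\,\mathbb E\sum_t(r^y_t+\Delta_t+b_t)_+\le4(1+g+\mathcal B).$$

Substituting this into (10) and using $\theta\le1/16$ gives $\mathcal B\le7\theta+g/3+\kappa U_z^\sigma/2$. Also $4g/3\le2\hat g$, because the gaps are nonnegative and the occupancies are comparable. Hence (11) implies

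$$v^\sigma+\frac\kappa2U_z^\sigma\ge\hat v^*-2\hat g-7\theta=2\hat v^\sigma-\hat v^*-7\theta .$$

Now take any policy $\nu$, and average this inequality for $\sigma=\nu$ and $\sigma=\pi^y$. Since $\hat v^{\pi^y}=\hat v^*$, the optimal values cancel. The mixture $\sigma=(\nu+\pi^y)/2$ therefore satisfies

$$R_z^\sigma-\frac\kappa2U_z^\sigma-y_1(X_z^\sigma-\hat X_z^\nu)-y_2(Y_z^\sigma-\hat Y_z^\nu)\ge\hat R_z^\nu-\kappa\hat U_z^\nu-7\theta .$$

Rounding any $y\in[0,1/\theta]^2$ to the grid changes the left side by at most $4\theta$. The left side is affine in $y$ and in the mixture weights. By the minimax theorem, applied in each group, there is a single mixture $\pi$ of the policies $\pi^y$ such that $\nu'=(\nu+\pi)/2$ satisfies, for every $z$,

$$R_z^{\nu'}-\frac\kappa2U_z^{\nu'}-\frac{(X_z^{\nu'}-\hat X_z^\nu)_++(Y_z^{\nu'}-\hat Y_z^\nu)_+}\theta\ge\hat R_z^\nu-\kappa\hat U_z^\nu-11\theta .\tag{12}$$

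Define

$$\Sigma_0=\{\nu:\hat G^\nu\le1+\epsilon,\ \hat U^\nu\le100\theta^2\}.$$

For $\nu\in\Sigma_0$ we have $\kappa\hat U_z^\nu=O(\theta/p)\le1$. Since $R_z^{\nu'}\le1$, each positive part in (12) is at most $3\theta$. Using this, and averaging (12) over groups, we obtain

$$G^{\nu'}\le1+\epsilon+6\theta,\qquad R^{\nu'}-\frac\kappa2U^{\nu'}\ge\hat R^\nu-O(\theta).\tag{13}$$

By (1), $R^{\nu'}\le R^\circ+6\theta$. In particular, $\hat R^\nu\le R^\circ+O(\theta)$ throughout $\Sigma_0$.

**Step 4: the exploration design.** By the transfer rule, some scaling $\sigma'$ of $\sigma^\circ$, with weights at least $1/2$, lies in $\Sigma_0$ and has $\hat R^{\sigma'}\ge R^\circ-O(\theta)$. For a large enough constant $C_2$, the set

$$\Sigma=\Big\{\sigma\in\Sigma_0:\hat R^\sigma\ge\max_{\nu\in\Sigma_0}\hat R^\nu-C_2\theta\Big\}$$

therefore contains $\sigma'$. All its members have $\hat R^\sigma\ge R^\circ-O(\theta)$, and their occupancies under $\hat P$ form a polytope. We compute a Markov policy $\nu\in\Sigma$ such that

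$$\sum_{s,\,a\ne\bot}\hat\lambda^\sigma_{s,a}\big/\hat\lambda^\nu_{s,a}\le2d\qquad\text{for all }\sigma\in\Sigma.\tag{14}$$

To do so, discard the coordinates that vanish throughout $\Sigma$, and let $\Phi=\sum\log\hat\lambda^\nu_{s,a}$ over the rest. Start from the average of the coordinatewise maximizers, where $\Phi$ is within $d\log d$ of its maximum. While some $\sigma$ violates (14), move a fraction $1/(8d)$ of the way toward it. This increases $\Phi$ by at least

$$d\log(1-1/(8d))+\log(5/4)>0.08.$$

Thus $O(d\log d)$ linear programs suffice.

The same construction, applied to all partial policies under $\bar P$ and followed by scaling by $1/2$, gives a covering policy of load at most one. This proves the first claim of the lemma.

**Step 5: selection on the second half.** For the policy $\nu$ of Step 4, (13) and $R^{\nu'}\le R^\circ+6\theta$ give

$$R^{\nu'}\ge R^\circ-O(\theta),\qquad U^{\nu'}=O(\theta^2),\qquad G^{\nu'}\le1+\epsilon+6\theta .$$

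We do not know the weights defining $\nu'$. However, $\nu$ and the $O(\theta^{-4})$ policies $\pi^y$ are independent of $\tilde P$, so (9) holds under $\tilde P$ for all their mixtures.

Consider mixtures of $\nu$, the policies $\pi^y$ and immediate stopping that give $\nu$ weight at least $1/4$ in every group. Among them, maximize $\tilde R$ subject to $\tilde G\le1+\epsilon$ and $\tilde U\le C_3\theta^2$, for a large enough constant $C_3$. This is a linear program of polynomial size. By the transfer rule, a scaling of $\nu'$ is feasible for it and has value at least $R^\circ-O(\theta)$.

Apply the transfer rule in the other direction to an optimal solution, and return the scaled policy $\mu'$. It is feasible under $P^\circ$ and has reward at least $R^\circ-O(\theta)$. It also gives $\nu$ weight at least $1/8$ in every group. Applying (14) to $\sigma'$,

$$\sum_{s,\,a\ne\bot}\lambda^{\sigma^\circ}_{s,a}\big/\lambda^{\mu'}_{s,a}\le2\cdot8\cdot\frac{1.1}{0.9}\cdot2d\le64d .$$

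Hence $\mu'$ is covering. ∎

## Appendix E. Proof of Theorem 5.1

We prove each term separately, which suffices because the larger is at least half their sum. In both constructions, $\rho_{a^1}=1$ and all other actions have individual reward zero. Each group has an absorbing good state and an absorbing bad state, and the first step earns no reward. Put $h=(T-1)/T\ge1/2$. We use the inequality

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+x)\big)\le4x^2\qquad(0\le x\le1/4).$$

**Step 1: the cost of fairness.** Group $z$ has one initial state, and any unused states are unreachable. Regardless of the action, the initial state leads to the good state with probability $q_z$ and to the bad state otherwise. The reward is one for playing $a^1$ in the good state or any other action in the bad state, and zero otherwise.

In the MDP $M_0$, all $q_z=1/2$. The greedy policy is then exactly fair and earns the maximum possible reward $h$ in every group. The MDP $M_z$ differs only in having $q_z=1/2+8\epsilon$.

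Fix a policy and a group $z$. Let $f_1$ and $f_0$ be the expected numbers of plays of $a^1$ after the first step, divided by $T$, conditional on the good and bad state respectively. They do not depend on $q_z$. Passing from $M_0$ to $M_z$ changes $\rho_z$ by $8\epsilon(f_1-f_0)$ and leaves the other groups unchanged. A policy that is fair in both MDPs thus has $f_1-f_0\le1/4$. In $M_0$, its loss in group $z$ is

$$h-\tfrac12(f_1+h-f_0)\ge\tfrac18 .$$

Let $n=\min\{N,\lceil k/(2048\epsilon^2)\rceil\}$. The laws of $(\pi_1,\dots,\pi_n)$ under $M_0$ and $M_z$ have divergence at most $256\epsilon^2(n-1)/k\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. So under $M_0$, these policies are all fair for both MDPs with probability at least $1-2\delta-1/4\ge1/4$. Losses in every group are nonnegative. Summing over groups with weights $1/k$ gives $\mathbb E\,\mathcal R(N)\ge n/32$ in $M_0$.

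**Step 2: the cost of learning.** We adapt the bandit argument of Auer et al. (2002). There are $J=k(n_S-2)$ equally likely initial states, so $J|A|\ge d/3$. Each has an independent, uniformly random special action. This action leads to the good state with probability $1/2+\Delta$, and the others do so with probability $1/2$, where

$$\Delta=\sqrt{J|A|/(32N)}\le1/4.$$

Every action earns one in the good state and zero in the bad state. The unconstrained optimum is attained by an exactly fair policy: play the special action, then an action with the opposite individual reward, and then $a^0$.

Fix an initial state $s$ and the special actions elsewhere. Let $\mathbb E_a$ refer to special action $a$ at $s$, and $\mathbb E_0$ to no special action there. Let $n_a$ count the plays of $(s,a)$. Let $\phi_a\in[0,1]$ be the average, over episodes, of the probability that $\pi_n$ plays $a$ at $s$. Pinsker's inequality gives

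$$\mathbb E_a\phi_a\le\mathbb E_0\phi_a+\Delta\sqrt{2\,\mathbb E_0n_a}.$$

Since $\sum_a\phi_a=1$ and $\sum_a\mathbb E_0n_a=N/J$,

$$\frac1{|A|}\sum_a\mathbb E_a\phi_a\le\frac1{|A|}+\Delta\sqrt{\frac{2N}{J|A|}}\le\frac34 .$$

Averaging over $s$ and the special actions, the expected regret is at least $Nh\Delta/4=\Omega(\sqrt{dN})$. Some choice of special actions attains this bound. ∎
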